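# Sharp topological bounds on the number of lower-level solutions in optimality conditions for semivectorial bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Dempe, Gadhi and Zemkoho for a semivectorial bilevel program with $n$ upper-level variables and $l$ lower-level objectives involve $n+l+1$ solutions of the scalarized lower-level problem. We determine how far this number can be reduced. We assume locally Lipschitz data, locally bounded lower-level feasible sets, upper- and lower-level regularity, and partial calmness. If the scalarized solution sets have no reduced cohomology in degrees up to $c$ at all nearby parameters, then the worst-case number of distinct solutions needed is exactly $\lceil (n+l)/(c+2)\rceil$. Thus connectedness alone roughly halves it. If the lower-level upper images are also convex, the exact number is $\min\{n+1,\lceil (n+l)/(c+2)\rceil\}$. For all $n$, $l$ and $c$, both bounds are attained at global solutions of problems with polynomial data.

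**Keywords:** Semivectorial bilevel optimization, optimal value function, optimality conditions, Carathéodory number, acyclic sets

**Mathematics Subject Classification:** 90C26, 90C29, 90C31, 52A35

## 1 Introduction

We study the optimistic bilevel problem

$$\min_{x,z}\ \{F(x,z)\mid x\in X,\ z\in\Psi_{\rm wef}(x)\},\tag{1.1}$$

where $\Psi_{\rm wef}(x)$ is the set of weakly efficient points of $f(x,\cdot)=(f_1(x,\cdot),\dots,f_l(x,\cdot))$ on $K(x)$, and

$$X:=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad K(x):=\{z\in\mathbb R^m\mid g(x,z)\le0\}.$$

Throughout, $n,l\ge1$ and $F,G,f,g$ are locally Lipschitz continuous.

Bonnel and Morgan [4] called this problem semivectorial, and Bonnel [3] gave abstract optimality conditions for it. Dempe, Gadhi and Zemkoho [7] obtained conditions in terms of the data. They replace $f$ by a weighted sum $\langle y,f\rangle$, with solution set $\Psi(x,y)$, and use the optimal value reformulation. Unless $\Psi$ is inner semicontinuous, their conditions contain $n+l+1$ points of $\Psi(\bar x,\bar y)$. The scalar conditions in [6, 16] contain $n+1$ such points, and the two counts are compared in [7, Remark 4.9]. The count matters because each point is an unknown of the system that must solve the lower-level problem globally.

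These counts come from Carathéodory's theorem. At the other extreme, Guo, Ye and Zhang [10] used Wolfe duality to obtain value function estimates with a single solution when the inner problem is smooth and convex. We show that the range in between is governed by the topology of the solution sets. Call a nonempty compact set *$c$-acyclic* if its reduced Čech cohomology, over a fixed field, vanishes in degrees at most $c$. For $c=-1$ this is no restriction, and for $c=0$ it means connected. Under assumption (H) of Section 3, the exact worst-case numbers of distinct solutions are as follows.

| $\Psi(x,y)$ at all nearby parameters | general lower level | $f(x,K(x))+\mathbb R^l_+$ convex |
|---|---|---|
| arbitrary | $n+l$ | $n+1$ |
| connected | $\lceil (n+l)/2\rceil$ | $\min\{n+1,\lceil (n+l)/2\rceil\}$ |
| $c$-acyclic | $\lceil (n+l)/(c+2)\rceil$ | $\min\{n+1,\lceil (n+l)/(c+2)\rceil\}$ |
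| contractible | $1$ | $1$ |

In the last column, the weighted sums generate all of $\Psi_{\rm wef}(x)$. Since the reformulation can have artificial local solutions [8], we prove the lower bounds at global solutions of (1.1) itself.

The closest geometric work is that of Bárány and Karasev [2]. Extending a theorem of Fenchel, they lower the Carathéodory number of a compact set by $k$ when all its linear images in $\mathbb R^k$ are convex. We borrow from [2, Section 5] the use of fiberwise joins in a fixed point argument, and the coincidence principle behind it goes back to Eilenberg and Montgomery [9]. Division by a connectivity parameter also occurs in the covering bounds of Aharoni and Berger [1] for simplicial complexes. To apply such ideas to nonsmooth value functions with moving constraints, we prove a mean value inequality localized at a single lower-level solution.

Section 2 collects the tools. Section 3 states the optimality system and shows that one of the two qualification conditions of [7] never holds when $l\ge2$. The upper bounds are proved in Section 4 and the matching examples are constructed in Section 5.

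## 2 Preliminaries

### 2.1 Tools from variational analysis

We write $\partial$ and $N_C$ for the basic subdifferential and normal cone, and $\Delta^j$ for the unit simplex of $\mathbb R^j$. A multiplier $\beta$ is *admissible* at $(x,z)\in\operatorname{gph}K$ if $\beta\ge0$ and $\beta_ig_i(x,z)=0$ for all $i$. Admissible multipliers $\alpha$ for $G$ are defined in the same way.

The point $(x,z)$ is *lower-level regular* if, for every admissible $\beta\ne0$, the set $\sum_i\beta_i\partial g_i(x,z)$ contains no vector with zero $z$-component. The point $x\in X$ is *upper-level regular* if $0\notin\sum_j\alpha_j\partial G_j(x)$ for every admissible $\alpha\neq0$. For smooth data these are conditions (4.3) and (4.4) of [7].

For $y\ge0$ and $z\in K(x)$, put

$$L(x,y,z):=\bigcup_{\beta\text{ admissible}}\Big(\sum_ky_k\partial f_k(x,z)+\sum_i\beta_i\partial g_i(x,z)\Big),$$

$$M(x,y,z):=\{\xi\in\mathbb R^n\mid(\xi,0)\in L(x,y,z)\}.$$

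We use three standard facts.

**(V1)** If $(x,z)$ is lower-level regular, then so are the nearby points of $\operatorname{gph}K$, and $K$ is inner semicontinuous at $(x,z)$.

**(V2)** Let $(x^\nu,y^\nu,z^\nu)\to(x,y,z)$ with $(x,z)$ lower-level regular. If $(\xi^\nu,\eta^\nu)\in L(x^\nu,y^\nu,z^\nu)$ and $\eta^\nu\to0$, then $(\xi^\nu)$ is bounded and its cluster points lie in $M(x,y,z)$.

Persistence of regularity and (V2) follow by normalizing the multipliers, since the subdifferentials are locally bounded and have closed graphs. Inner semicontinuity follows from [14, Theorem 9.40 and Corollary 10.50].

**(V3)** For $\varepsilon\ge0$ and a smooth function $\vartheta$, let

$$\psi(x,y):=\min_{\zeta\in K(x)}\Big\{\langle y,f(x,\zeta)\rangle+\varepsilon\sum_ke^{f_k(x,\zeta)}+\vartheta(\zeta)\Big\}.$$

Suppose that $y\ge0$, $K(x)\neq\emptyset$, $K$ is uniformly bounded around $x$, and $(x,\zeta)$ is lower-level regular for every minimizer $\zeta$. Then $\psi$ is Lipschitz near $(x,y)$ and

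$$\partial\psi(x,y)\subset\big\{(\xi,f(x,\zeta))\ \big|\ \zeta\text{ a minimizer},\ (\xi,-\nabla\vartheta(\zeta))\in L(x,y+\varepsilon e^{f(x,\zeta)},\zeta)\big\}.$$

The exponential is taken componentwise. This is the marginal function estimate of [13, Theorem 7] and [14, Theorem 10.13], combined with the chain and sum rules.

### 2.2 Tools from topology

The $N$-fold join of a compact set $S\subset\mathbb R^m$ is

$$J_N(S):=\{(v_s,v_sz_s)_{s=1}^N\mid v\in\Delta^N,\ z_s\in S\}\subset\mathbb R^{N(m+1)}.$$

We denote its points by $[v,z]$. Where $v_s>0$, the point $z_s$ is a continuous function of $[v,z]$.

**Lemma 2.1** (acyclicity of joins). *If $S$ is $c$-acyclic, then $J_N(S)$ is $(N(c+2)-2)$-acyclic.*

*Proof.* For compact polyhedra, the join formula [12] gives a natural isomorphism

$$\tilde H^j(J_N(S))\cong\bigoplus_{j_1+\dots+j_N=j-N+1}\tilde H^{j_1}(S)\otimes\dots\otimes\tilde H^{j_N}(S).$$

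Every compact $S$ is a decreasing intersection of compact polyhedra, so the formula extends by continuity of Čech cohomology. A nonzero summand needs all $j_s\ge c+1$, and hence $j\ge N(c+2)-1$. □

**Lemma 2.2** (coincidence principle, cf. [9]). *Let $B$ be a compact convex set of dimension $D\ge1$, let $\Gamma$ be a compact metric space, and let $\pi,\sigma:\Gamma\to B$ be continuous. If every fiber of $\pi$ is nonempty and $(D-1)$-acyclic, then $\pi(\gamma)=\sigma(\gamma)$ for some $\gamma$.*

*Proof.* We may take $B$ to be the unit ball of $\mathbb R^D$. Put $\Gamma_0:=\pi^{-1}(\operatorname{bd}B)$. By the Vietoris–Begle theorem [15, Theorem 6.9.15], a continuous surjection of compact metric spaces with $(D-1)$-acyclic fibers induces cohomology isomorphisms in degrees at most $D-1$. Thus $\tilde H^{D-1}(\Gamma)=0$, while $\pi:\Gamma_0\to\operatorname{bd}B$ induces a nonzero map in that degree. So the latter map has no continuous extension $\Gamma\to\operatorname{bd}B$. If there were no coincidence, following the ray from $\sigma(\gamma)$ through $\pi(\gamma)$ until it leaves $B$ would give such an extension. □

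## 3 Reformulation of the problem

Let $\varphi(x,y)$ and $\Psi(x,y)$ be the optimal value and the solution set of $\min\{\langle y,f(x,z)\rangle\mid z\in K(x)\}$. Set $\Delta:=\Delta^l$, $W:=\mathbb R^n\times\Delta$, and

$$\mathcal G(x,y,z):=\langle y,f(x,z)\rangle-\varphi(x,y),$$

$$\Omega_0:=\{(x,z)\mid x\in X,\ z\in K(x)\},\qquad \Omega:=\{(x,y,z)\mid(x,z)\in\Omega_0,\ y\in\Delta\}.$$

The optimal value reformulation minimizes $F$ over $\Omega$ subject to $\mathcal G\le0$. Since $\Psi(x,y)\subset\Psi_{\rm wef}(x)$ for $y\in\Delta$, a local solution $(\bar x,\bar z)$ of (1.1) gives a local solution $(\bar x,\bar y,\bar z)$ of the reformulation whenever $\bar z\in\Psi(\bar x,\bar y)$. In [7] the weights range over $Y:=\{y\ge0\mid\|y\|=1\}$. By positive homogeneity, using $\Delta$ only rescales the multipliers and the penalty parameter.

Our standing assumption on a point $(\bar x,\bar y,\bar z)\in\Omega$ with $\bar z\in\Psi(\bar x,\bar y)$ is the following.

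**(H)** The mapping $K$ is uniformly bounded around $\bar x$. The point $\bar x$ is upper-level regular, and $(\bar x,z)$ is lower-level regular for all $z\in\Psi(\bar x,\bar y)$. For some $r>0$, the point $(\bar x,\bar y,\bar z)$ is a local minimizer of $F+r\mathcal G$ on $\Omega$ (*partial calmness* [16]).

Partial calmness is a real restriction, even for lower levels that are linear in $z$ [11]. However, the alternative offered in [7] is not available for multiobjective problems.

**Proposition 3.1** (failure of the weak basic qualification condition). *Let $l\ge2$, let $(\bar x,\bar y,\bar z)\in\Omega$ with $\bar z\in\Psi(\bar x,\bar y)$, and let $\varphi$ be Lipschitz near $(\bar x,\bar y)$. Then*

$$\partial\mathcal G(\bar x,\bar y,\bar z)\cap-\operatorname{bd}N_\Omega(\bar x,\bar y,\bar z)\ne\emptyset .$$

*The same holds with $Y$ in place of $\Delta$, so condition (4.2) of [7] fails.*

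*Proof.* The point minimizes $\mathcal G$ over all $(x,z)\in\Omega_0$ and all $y\in\mathbb R^l$. By Fermat's rule, $-\partial\mathcal G$ contains a vector whose $(x,z)$-part lies in $N_{\Omega_0}$ and whose $y$-part is zero. The cone $N_\Omega$ is the product of $N_{\Omega_0}$ and the normal cone to the weight set. For $l\ge2$ the second factor is a cone different from $\mathbb R^l$, so zero lies on its boundary. □

Consequently, the hypotheses of [7, Theorems 4.3 and 4.5] can hold only when $l=1$. The result to be sharpened is [7, Theorem 4.7(i)], whose conclusion we now write in compact form.

**Definition 3.2** (certificate). A *certificate* at $(\bar x,\bar y,\bar z)$ consists of $r\ge0$, an admissible $\alpha$, and finitely many triples $(v_s,z_s,\xi_s)$ with $v_s\ge0$ and $\sum_sv_s=1$, such that

$$z_s\in\Psi(\bar x,\bar y),\qquad \xi_s\in M(\bar x,\bar y,z_s),\tag{3.1}$$

$$\Big(r\sum_sv_s\xi_s,\,0\Big)\in\partial F(\bar x,\bar z)+L(\bar x,r\bar y,\bar z)+\sum_j\alpha_j\partial G_j(\bar x)\times\{0\},\tag{3.2}$$

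$$r\Big(\sum_sv_sf(\bar x,z_s)-f(\bar x,\bar z)\Big)\le0.\tag{3.3}$$

Its *size* is the number of distinct points $z_s$ with $v_s>0$.

Inequality (3.3) is [7, (4.6)], simplified by means of the identity

$$\langle\bar y,f(\bar x,z_s)\rangle=\varphi(\bar x,\bar y)=\langle\bar y,f(\bar x,\bar z)\rangle.\tag{3.4}$$

By (3.4), the vectors $(\xi_s,f(\bar x,z_s))$ lie in a hyperplane of $\mathbb R^{n+l}$. Any certificate can therefore be reduced to $n+l$ triples without increasing its size. For smooth data the sets $M$ are convex, so triples with the same $z_s$ can be merged. The size is then the number of terms in the convex combination.

## 4 Necessary optimality conditions

We assume (H) throughout this section and write $w=(x,y)$. By (V1) and (V3), the point $\bar w=(\bar x,\bar y)$ has an open neighborhood $U$ with the following properties. The function $\varphi$ is Lipschitz on $U$, the sets $K(x)$ are nonempty and uniformly bounded there, and $\Psi$ has a closed graph over $U$. Moreover, $(x,z)$ is lower-level regular whenever $w\in U$ and $z\in\Psi(w)$. For such $w\in W$ and $z$, put

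$$A(w,z):=M(x,y,z)\times\{f(x,z)\}.$$

This set is compact by (V2).

**Lemma 4.1** (mean value inequality at one solution). *Let $w^0\in U\cap W$ and $w^\nu=w^0+\rho^\nu d^\nu\in W$, where $\rho^\nu\downarrow0$ and $d^\nu\to d$. If $z^\nu\in\Psi(w^\nu)$ and $z^\nu\to z$, then some $a\in A(w^0,z)$ satisfies*

$$\langle a,d\rangle\le\limsup_\nu\frac{\varphi(w^\nu)-\varphi(w^0)}{\rho^\nu}.$$

*Proof.* We have $z\in\Psi(w^0)$. Define

$$\psi^\nu(x,y):=\min_{\zeta\in K(x)}\{\langle y,f(x,\zeta)\rangle+\|\zeta-z^\nu\|^2\}.$$

Then $\psi^\nu(w^\nu)=\varphi(w^\nu)$ and $\psi^\nu(w^0)\ge\varphi(w^0)$.

Take any $\tilde w^\nu\in[w^0,w^\nu]$ and any minimizers $\zeta^\nu$ for $\psi^\nu(\tilde w^\nu)$. Inner semicontinuity of $K$ at $(x^0,z)$ gives $\limsup\psi^\nu(\tilde w^\nu)\le\varphi(w^0)$. Each cluster point $\zeta$ of $(\zeta^\nu)$ therefore lies in $K(x^0)$ and satisfies

$$\langle y^0,f(x^0,\zeta)\rangle+\|\zeta-z\|^2\le\varphi(w^0).$$

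Hence $\zeta^\nu\to z$. By (V1), for large $\nu$ we may apply (V3) to $\psi^\nu$ at every point of the segment.

Lebourg's mean value theorem [5, Theorem 2.3.7] writes $\psi^\nu(w^\nu)-\psi^\nu(w^0)$ as the scalar product of $\rho^\nu d^\nu$ with an element of $\operatorname{co}\partial\psi^\nu(\tilde w^\nu)$, for a suitable $\tilde w^\nu$ on the segment. So some $a^\nu\in\partial\psi^\nu(\tilde w^\nu)$ satisfies

$$\rho^\nu\langle a^\nu,d^\nu\rangle\le\psi^\nu(w^\nu)-\psi^\nu(w^0)\le\varphi(w^\nu)-\varphi(w^0).$$

By (V3), $a^\nu=(\xi^\nu,f(\tilde x^\nu,\zeta^\nu))$ with $(\xi^\nu,2(z^\nu-\zeta^\nu))\in L(\tilde w^\nu,\zeta^\nu)$ for a minimizer $\zeta^\nu$. By (V2), a subsequence of $(a^\nu)$ converges to the required point. □

**Proposition 4.2** (topological Carathéodory bound). *Let $\theta$ be smooth and let $w^0\in U\cap W$ be a local maximizer of $\varphi-\theta$ on $W$. Suppose that $\Psi(w)$ is $c$-acyclic for all $w\in W$ near $w^0$, and that $N(c+2)\ge n+l$. Then there are $z_1,\dots,z_N\in\Psi(w^0)$ such that*

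$$\operatorname{co}\bigcup_{s=1}^NA(w^0,z_s)\quad\text{meets}\quad\nabla\theta(w^0)+\{0\}\times N_\Delta(y^0).$$

*Proof.* Suppose not. Put $S:=\Psi(w^0)$, let $T$ be the tangent cone to $W$ at $w^0$, and let $B$ be its intersection with the closed unit ball. Then $\dim B=D:=n+l-1$, and the polar cone of $T$ is $\{0\}\times N_\Delta(y^0)$. For $z\in S$, define the convex set

$$O(z):=\{d\in B\mid\langle a-\nabla\theta(w^0),d\rangle>0\text{ for all }a\in A(w^0,z)\}.$$

By strict separation, any $N$ of these sets have a common point. By (V2), the set $\{z\in S\mid d\notin O(z)\}$ is closed for each $d\in B$.

It follows that the sets

$$V_d:=\{[v,z]\in J_N(S)\mid d\in O(z_s)\text{ whenever }v_s\ge1/N\},\qquad d\in B,$$

form an open cover of $J_N(S)$. Take a finite subcover $(V_{d_i})$ and a subordinate partition of unity $(\chi_i)$. The continuous map $\sigma:=\sum_i\chi_id_i$ satisfies

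$$\sigma([v,z])\in O(z_s)\quad\text{whenever }[v,z]\in J_N(S)\text{ and }v_s\ge1/N.\tag{4.1}$$

By Tietze's theorem and projection onto $B$, extend it to a continuous map $\sigma:\mathbb R^{N(m+1)}\to B$.

Since $W$ is polyhedral, $w^0+\rho B\subset W$ for small $\rho>0$. Consider the compact set

$$\Gamma_\rho:=\{(d,\omega)\mid d\in B,\ \omega\in J_N(\Psi(w^0+\rho d))\}.$$

Its fibers over $B$ are $(D-1)$-acyclic by Lemma 2.1, because $N(c+2)-2\ge D-1$. Lemma 2.2, applied to $(d,\omega)\mapsto d$ and $(d,\omega)\mapsto\sigma(\omega)$, gives

$$d^\rho=\sigma([v^\rho,z^\rho]),\qquad z_s^\rho\in\Psi(w^0+\rho d^\rho)\quad(s=1,\dots,N).$$

Along a sequence $\rho\downarrow0$ we have $v^\rho\to v$, $z_s^\rho\to z_s\in S$ and $d^\rho\to d=\sigma([v,z])$. Choose $s$ with $v_s\ge1/N$. Then $d\in O(z_s)$ by (4.1). On the other hand, Lemma 4.1 and the maximality of $w^0$ give $a\in A(w^0,z_s)$ with $\langle a,d\rangle\le\langle\nabla\theta(w^0),d\rangle$. This is a contradiction. □

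**Theorem 4.3** (upper bounds). *Assume (H), and let $c\ge-1$ be an integer.*

(i) *If $\Psi(x,y)$ is $c$-acyclic for all $(x,y)\in\mathbb R^n\times\Delta$ near $(\bar x,\bar y)$, there is a certificate of size at most $\lceil(n+l)/(c+2)\rceil$.*

(ii) *If $f(x,K(x))+\mathbb R^l_+$ is convex for all $x\in X$ near $\bar x$, there is a certificate of size at most $n+1$.*

*In both cases $r$ can be taken to be the penalty parameter in (H).*

*Proof.* Put $R(x,y,z):=\|(x,y,z)-(\bar x,\bar y,\bar z)\|^2$. Let $\Omega'$ be a small compact neighborhood of $(\bar x,\bar y,\bar z)$ in $\Omega$ on which this point minimizes $F+r\mathcal G$.

(i) Let $N:=\lceil(n+l)/(c+2)\rceil$. For $\nu\in\mathbb N$, minimize

$$F(x,z)+r\Big(\langle y,f(x,z)\rangle-\varphi(\tilde x,y)+\frac\nu2\|x-\tilde x\|^2+R(x,y,z)\Big)$$

over $(x,y,z)\in\Omega'$ and $\tilde x$ in a small closed ball around $\bar x$. The minimum is at most $F(\bar x,\bar z)$. Minimizers therefore satisfy $x^\nu-\tilde x^\nu\to0$, and $R$ vanishes at their cluster points. So $(x^\nu,y^\nu,z^\nu,\tilde x^\nu)\to(\bar x,\bar y,\bar z,\bar x)$.

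For large $\nu$, the point $(\tilde x^\nu,y^\nu)$ is a local maximizer of $\varphi-\theta^\nu$ on $W$, where

$$\theta^\nu(\tilde x,y):=\langle y,f(x^\nu,z^\nu)\rangle+\frac\nu2\|\tilde x-x^\nu\|^2+\|y-\bar y\|^2.$$

Apply Proposition 4.2 and then Carathéodory's theorem. We obtain $v^\nu\in\Delta^{n+l+1}$, points $z_s^\nu\in\Psi(\tilde x^\nu,y^\nu)$ of which at most $N$ are distinct, and $\xi_s^\nu\in M(\tilde x^\nu,y^\nu,z_s^\nu)$, such that $\sum_sv_s^\nu\xi_s^\nu=\nu(\tilde x^\nu-x^\nu)$ and

$$\sum_sv_s^\nu f(\tilde x^\nu,z_s^\nu)-f(x^\nu,z^\nu)+o(1)\in N_\Delta(y^\nu).\tag{4.2}$$

Fermat's rule in the variables $(x,z)$ gives

$$\Big(r\sum_sv_s^\nu\xi_s^\nu,0\Big)+o(1)\in\partial F(x^\nu,z^\nu)+r\sum_ky_k^\nu\partial f_k(x^\nu,z^\nu)+N_{\Omega_0}(x^\nu,z^\nu).\tag{4.3}$$

By (V2), the triples converge along a subsequence to triples satisfying (3.1), with at most $N$ distinct points $z_s$. The subdifferentials and normal cones have closed graphs, so (4.2) and (4.3) pass to the limit.

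By the two regularity conditions and [14, Corollary 10.50], each element of $N_{\Omega_0}(\bar x,\bar z)$ lies in $\sum_i\beta_i\partial g_i(\bar x,\bar z)+\sum_j\alpha_j\partial G_j(\bar x)\times\{0\}$ for some admissible $\alpha,\beta$. This proves (3.2). Finally, $\sum_sv_sf(\bar x,z_s)-f(\bar x,\bar z)$ lies in $N_\Delta(\bar y)$ and is orthogonal to $\bar y$ by (3.4). Testing it against the vertices of $\Delta$ gives (3.3).

(ii) Let $\varphi^\nu$ be the function in (V3) with $\varepsilon=1/\nu$ and $\vartheta=0$. Then $\varphi^\nu\to\varphi$ uniformly near $\bar w$. Hence minimizers $(x^\nu,y^\nu,z^\nu)$ of $F+r(\langle y,f\rangle-\varphi^\nu+R)$ on $\Omega'$ converge to $(\bar x,\bar y,\bar z)$. The minimizers $\zeta$ defining $\varphi^\nu(x^\nu,y^\nu)$ accumulate only in $\Psi(\bar w)$, so (V3) applies for large $\nu$.

The function $u\mapsto\sum_k(y_k^\nu u_k+e^{u_k}/\nu)$ is increasing and strictly convex. It therefore has a unique minimizer $u^\nu$ on the convex set $f(x^\nu,K(x^\nu))+\mathbb R^l_+$, and $f(x^\nu,\zeta)=u^\nu$ for all the minimizers $\zeta$. By (V3), $\partial\varphi^\nu(x^\nu,y^\nu)\subset\mathbb R^n\times\{u^\nu\}$. Each element of its convex hull is thus a convex combination of $n+1$ of its elements.

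Fermat's rule and the inclusion $\partial(-\varphi^\nu)\subset-\operatorname{co}\partial\varphi^\nu$ now give (4.2) and (4.3) with $n+1$ terms. Here $\tilde x^\nu=x^\nu$, the $z_s^\nu$ are minimizers for $\varphi^\nu(x^\nu,y^\nu)$, and $\xi_s^\nu\in M(x^\nu,y^\nu+e^{u^\nu}/\nu,z_s^\nu)$. We pass to the limit as in (i). □

In particular, one lower-level solution suffices if the nearby sets $\Psi(x,y)$ are contractible. Neither convexity nor differentiability is needed for this.

## 5 Case where the bounds are attained

**Theorem 5.1** (lower bounds). *Let $n,l\ge1$ and $c\ge-1$ be integers. There is a problem (1.1) with affine $F$, polynomial $f$, $X=[-1,1]^n$ and a fixed polytope $K(x)\equiv K$, together with a global solution $(\bar x,\bar z)$, such that:*

(a) *exactly one $\bar y\in\Delta$ satisfies $\bar z\in\Psi(\bar x,\bar y)$, and (H) holds at $(\bar x,\bar y,\bar z)$;*

(b) *$\Psi(x,y)$ is $c$-acyclic for all $(x,y)\in\mathbb R^n\times\Delta$;*

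(c) *every certificate has size at least $\lceil(n+l)/(c+2)\rceil$.*

*There is also a problem of this form satisfying (a) and (b) in which $f(x,K)+\mathbb R^l_+$ is convex for all $x$ and every certificate has size at least $\min\{n+1,\lceil(n+l)/(c+2)\rceil\}$.*

Together with Theorem 4.3, this establishes the table in Section 1. Both examples rest on one counting lemma.

Put $\kappa:=c+2$ and $Q:=\Delta^{n+1}\times\Delta^l$. Write the points of $Q$ as $(a,u)$ with $a=(a_0,\dots,a_n)$, and let $e_0,\dots,e_n$ be the vertices of $\Delta^{n+1}$. Fix a set $E$ with $0\in E\subset\{0,\dots,n\}$ and integers $b_0,\dots,b_n\ge0$ such that

$$\sum_ib_i\le l-1,\qquad b_i\le\kappa-1\quad(i\in E).$$

Define

$$\Sigma:=\big\{(a,u)\in Q\ \big|\ |\operatorname{supp}a|+|\operatorname{supp}u|\le\kappa+1\big\}\ \cup\ \bigcup_{i\in E}\{e_i\}\times\Delta^l.$$

The first set in this union is the $(c+1)$-skeleton of $Q$. Let $\bar u:=(1/l,\dots,1/l)$.

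**Lemma 5.2** (counting lemma). *Let $a\in\Delta^{n+1}$ satisfy $a_i>b_i/l$ for all $i$. If $(a,\bar u)$ is a convex combination of $N$ points of $\Sigma$, then $\kappa N\ge\sum_{i=0}^n(b_i+1)$.*

*Proof.* Write $(a,\bar u)=\sum_sv_s(a^s,u^s)$, where we may assume that all $v_s>0$. Call $s$ *pure* if $a^s=e_i$ for some $i\in E$, and let $I_0$ be the set of indices $i$ that occur in this way. Then

$$\kappa\cdot\#\{\text{pure }s\}\ge\kappa|I_0|\ge\sum_{i\in I_0}(b_i+1).\tag{5.1}$$

Form a bipartite graph on the indices $i\notin I_0$ and the nonpure $s$, joining $i$ to $s$ when $a_i^s>0$. Consider a connected component with index set $I\ne\emptyset$ and term set $S$. It has at least $|I|+|S|-1$ edges, so

$$\sum_{s\in S}|\operatorname{supp}a^s|\ge|I|+|S|-1.$$

Only the terms in $S$ contribute to the coordinates in $I$. Moreover, $v_su_k^s\le1/l$ for each $k$, so $v_s\le|\operatorname{supp}u^s|/l$. Hence

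$$\sum_{i\in I}b_i<l\sum_{i\in I}a_i\le l\sum_{s\in S}v_s\le\sum_{s\in S}|\operatorname{supp}u^s|.$$

By integrality, the last sum is at least $1+\sum_{i\in I}b_i$. Nonpure terms lie in the skeleton, so adding the two estimates gives

$$(\kappa+1)|S|\ge|I|+|S|+\sum_{i\in I}b_i.$$

That is, $\kappa|S|\ge\sum_{i\in I}(b_i+1)$. Summing over the components and adding (5.1) proves the claim. □

*Proof of Theorem 5.1.* **The data.** Since $\sum_ib_i<l$, there is $\bar a\in\Delta^{n+1}$ with $\bar a_i>b_i/l$ for all $i$. Choose $\tau>0$ so small that $\hat a:=\bar a+\tau(\bar a-e_0)$ satisfies the same inequalities.

Let $\Pi$ be the pyramid with base $Q\times\{0\}$ and apex $\bar\zeta:=(\bar a,\bar u,1)$, and write its points as $\zeta=(a,u,h)$. Put

$$\Sigma':=(\Sigma\times\{0\})\cup[(e_0,\bar u,0),\bar\zeta].$$

This set is the intersection of $\Pi$ with a finite union of affine subspaces: the affine hulls of the faces making up $\Sigma\times\{0\}$, and the line through the segment. Let $P$ be the product of the squared distances to these subspaces. Then $P$ is a nonnegative polynomial, its zero set in $\Pi$ is $\Sigma'$, and $\nabla P(\bar\zeta)=0$.

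With $z=(\zeta,t)\in K:=\Pi\times[0,1]$, define

$$f_k(x,z):=t+P(\zeta)+\sum_{i=1}^nx_ia_i+u_k,\qquad k=1,\dots,l,$$

$$F(x,z):=\lambda(x)+\mu(1-h)-t,\qquad\lambda(x):=\sum_{i=1}^nx_i(\hat a_i-\bar a_i).$$

Set $\hat d:=(\hat a,\bar u,0)-\bar\zeta$. Choose $\mu\ge\max\{3,n\}$ so that

$$\langle\nabla P(\zeta),\hat d\rangle\le\mu(1-h)\quad\text{for all }\zeta\in\Pi.\tag{5.2}$$

This is possible because $\nabla P(\bar\zeta)=0$ and $\|\zeta-\bar\zeta\|\le(1-h)\operatorname{diam}\Pi$. The reference point is $\bar x:=0$, $\bar y:=\bar u$, $\bar z:=(\bar\zeta,0)$.

After eliminating $a_0$ and $u_l$, the polytope $K$ is full-dimensional. We describe $K$ and $X$ by their facet inequalities, so both regularity conditions hold everywhere.

**The solution sets.** For $w=(x,y)\in W$, let $\ell_w(a,u):=\sum_{i=1}^nx_ia_i+\langle y,u\rangle$. Then $\langle y,f\rangle=t+P+\ell_w$. All vertices of $Q$ lie in $\Sigma$, so $\varphi(w)=\min_Q\ell_w$. The function $\ell_w$ is constant on $Q$ only for $w=\bar w$, and $(\bar a,\bar u)$ lies in the relative interior of $Q$.

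For $w\ne\bar w$, it follows that $\Psi(w)=(\Sigma\cap Q_w)\times\{(0,0)\}$, where $Q_w$ is the face of $Q$ minimizing $\ell_w$. The set $\Sigma\cap Q_w$ is a subcomplex of $Q_w$ containing its $(c+1)$-skeleton. It thus has the cohomology of $Q_w$ in degrees at most $c$, and is $c$-acyclic.

For $w=\bar w$ we get $\Psi(\bar w)=\Sigma'\times\{0\}$. This set deformation retracts onto a copy of $\Sigma$, which is $c$-acyclic for the same reason. This proves (b) and the uniqueness of $\bar y$.

**Global optimality.** The point $(\bar x,\bar z)$ is feasible for (1.1) and has $F=0$. Let $x\in X$ and $z\in\Psi_{\rm wef}(x)$. Then $t=0$, since decreasing $t$ decreases every objective. If $h=0$, then $F\ge\mu-n\ge0$.

If $h>0$, then $\hat d$ is a feasible direction for $\Pi$ at $\zeta$, because it moves weight from the apex to a point of the base. Every $f_k$ has the same derivative $\langle\nabla P(\zeta),\hat d\rangle+\lambda(x)$ in this direction. Weak efficiency forces this number to be nonnegative, and (5.2) gives $F\ge0$.

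**Partial calmness.** On $\Omega$ we have $\varphi(w)\le\ell_w(\hat a,\bar u)=\ell_w(\bar a,\bar u)+\lambda(x)$. Therefore

$$F+\mathcal G\ge\mu(1-h)+\ell_w(a,u)-\ell_w(\bar a,\bar u)\ge(\mu-3)(1-h)\ge0.$$

The second inequality holds because $(a,u)\in h(\bar a,\bar u)+(1-h)Q$ and $\ell_w(Q)\subset[-1,2]$. Thus (H) holds with $r=1$, which completes (a).

**The size of a certificate.** Take a certificate of size $N$, with any $r\ge0$. Merge its terms so that there are $N$ points $z_s=(a^s,u^s,h_s,0)$, all with $v_s>0$. The constraints defining $K$ do not involve $x$, so $\xi_s=(a_1^s,\dots,a_n^s)$. Also $\alpha=0$, since $\bar x\in\operatorname{int}X$.

The $t$-component of (3.2) reads $0=-1+r-\beta$ with $\beta\ge0$, so $r\ge1$. The $x$-component gives

$$\sum_sv_sa^s=a^*:=\bar a+(\hat a-\bar a)/r\in(\bar a,\hat a].$$

Condition (3.3) says that $\sum_sv_su^s\le\bar u$, and equality holds because both sides lie in $\Delta^l$. Hence

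$$(a^*,\bar u)=\sum_sv_s(a^s,u^s).\tag{5.3}$$

A term of (5.3) that is not in $\Sigma$ has $u^s=\bar u$ and $a^s\in[e_0,\bar a]$. Since $a^*$ lies strictly beyond $\bar a$ on the ray from $e_0$, such a term equals $\delta_s(e_0,\bar u)+(1-\delta_s)(a^*,\bar u)$ with $\delta_s\in(0,1]$. Substitute these expressions into (5.3) and solve for $(a^*,\bar u)$. As $(e_0,\bar u)\in\Sigma$, this writes $(a^*,\bar u)$ as a convex combination of at most $N$ points of $\Sigma$. Lemma 5.2 yields

$$\kappa N\ge n+1+\sum_ib_i.\tag{5.4}$$

**The choice of parameters.** For the first example take $E=\{0\}$, $b_1=l-1$, and $b_i=0$ otherwise. Then (5.4) is (c).

For the second take $E=\{0,\dots,n\}$ and integers $0\le b_i\le\kappa-1$ with sum $\min\{l-1,(n+1)(\kappa-1)\}$. Then (5.4) gives $\kappa N\ge\min\{n+l,(n+1)\kappa\}$, which is the asserted bound. In this case all points $(e_i,u,0)$ belong to $\Sigma'$, so

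$$f(x,K)+\mathbb R^l_+=\min\{0,x_1,\dots,x_n\}\,(1,\dots,1)+\Delta^l+\mathbb R^l_+.$$

This set is convex. □

**Remark 5.3** (acyclicity at the reference parameter is not enough). Take the first example with $c=-1$, and replace $\Sigma'$ by the union of all segments from $\bar\zeta$ to $\Sigma\times\{0\}$. This is a union of faces of $\Pi$, so $P$ can be chosen as before. The proofs of global optimality, of (a) and of (5.3) are unchanged, and $\Psi(\bar x,\bar y)$ is now contractible.

Each term of (5.3) lies on a segment from $(\bar a,\bar u)$ to $\Sigma$. Eliminating $(\bar a,\bar u)$ as above writes $(a^*,\bar u)$ with at most $N+1$ points of $\Sigma$, so $N\ge n+l-1$. Contractibility at the reference parameter thus lowers the worst-case number $n+l$ by at most one, whereas contractibility at all nearby parameters reduces it to one.
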